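# Optimal Smoothness for Non-Fractal Minimizer Sets under Local α-PŁ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal M$ be a compact connected set of minimizers near which $F$ satisfies a local $\alpha$-Polyak–Łojasiewicz ($\alpha$-PŁ) inequality, with $\alpha\in(1,2]$. For $\alpha=2$ and $F\in\mathcal C^2$, the set $\mathcal M$ is known to be a manifold. For every $\alpha$, we show that the smoothness order needed to keep $\mathcal M$ from being a fractal is exactly the conjugate exponent $p=\alpha/(\alpha-1)$. If $F\in\mathcal C^p$, then $\mathcal M$ is covered by finitely many Lipschitz graphs of its own topological dimension, and a dense open part of it is locally a $\mathcal C^1$ manifold. If $F$ is only Hölder smooth of order $p$, then $\mathcal M$ can be any planar quasicircle, including the Koch snowflake. For $F\in\mathcal C^p$, we also prove that $\mathcal M$ obeys Sullivan's parity law for real analytic sets. This classifies the one-dimensional minimizer sets up to homeomorphism: the circle for $\alpha>4/3$, and all finite Eulerian graphs for $\alpha\le4/3$.

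## 1 Introduction

Losses of over-parameterized models tend to have continua of minimizers. To cover this situation, Masiha et al. (2024) study stochastic first-order methods near a compact connected component $\mathcal M$ of local minimizers, assuming
$$F(x)-F|_{\mathcal M}\le\tau\|\nabla F(x)\|^\alpha .$$
In their work, $\alpha$ governs the cost of approaching $\mathcal M$, and the shape of $\mathcal M$ is left unspecified. We ask about the shape:

> *What does the exponent $\alpha$ force on the set $\mathcal M$ itself, and how smooth must $F$ be for this to happen?*

**Setting.** We assume only the local inequality and finitely many derivatives. The function $F$ need not be analytic or definable. We call $\mathcal M$ a *fractal* if its Hausdorff dimension exceeds its topological dimension.

**Motivation for studying $\alpha<2$.** When $\alpha=2$, the Hessian controls every direction normal to $\mathcal M$, and Rebjock and Boumal (2023) deduce that $\mathcal M$ is a manifold. When $\alpha<2$, the Hessian may vanish on all of $\mathcal M$, and singularities do occur. For example, the product loss $(x_1x_2)^2$ in Masiha et al. (2024) has $\alpha=4/3$ and is minimized on a cross.

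**Contributions.** Put $p=\alpha/(\alpha-1)$.

*Size of $\mathcal M$.* (i) *Lower bound:* Hölder smoothness of order $p$ allows closed curves of every Hausdorff dimension in $[1,2)$ (Theorem 3.1). (ii) *Upper bound:* $\mathcal C^p$ smoothness forces $\mathcal M$ into finitely many Lipschitz graphs of its topological dimension (Theorem 3.2). Locally, their number depends only on $\alpha$ and the ambient dimension.

*Singularities of $\mathcal M$.* Under $\mathcal C^p$ smoothness, the local homology of $\mathcal M$ has odd total dimension at every point (Theorem 4.2). This excludes boundary points and yields the classification in dimension one (Corollary 4.3).

As far as we know, the finite cover and the parity law are new even for $F\in\mathcal C^\infty$. Earlier work is discussed in Appendix A.

**Organization.** Section 2 states the assumptions. Section 3 gives the matching smoothness bounds, and Section 4 treats singular points. Complete proofs are in the appendices.

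## 2 Preliminaries

Fix $\alpha\in(1,2]$, $p=\alpha/(\alpha-1)\ge2$ and an open set $\mathcal U\subset\mathbb R^d$. We normalize the minimum value to zero.

**Assumption 1 (Compactness).** The function $F:\mathcal U\to[0,\infty)$ is $\mathcal C^1$, and $\mathcal M=F^{-1}(0)$ is nonempty, compact and connected.

**Assumption 2 (Local $\alpha$-PŁ).** For some $\tau>0$, we have $F\le\tau\|\nabla F\|^\alpha$ on $\mathcal U$.

**Assumption 3 ($\mathcal C^p$ smoothness).** With $k=\lfloor p\rfloor$, the function $F$ is $k$ times differentiable and, locally uniformly,
$$\|D^kF(x)-D^kF(x')\|=o(\|x-x'\|^{p-k}).$$

For integer $p$ this is the usual class $\mathcal C^p$. In general it holds whenever $F\in\mathcal C^{\lceil p\rceil}$.

The following retraction is classical and goes back to Łojasiewicz (1963). Put $\kappa=p\tau^{1/\alpha}$.

**Lemma 1.** *Under Assumptions 1–3, there are an open set $\mathcal U_0\supset\mathcal M$ and a continuous map $\Phi:\mathcal U_0\times[0,1]\to\mathcal U$ such that $\Phi(x,0)=x$, $\pi(x):=\Phi(x,1)\in\mathcal M$, and*
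$$F(\Phi(x,s))\le F(x),\qquad \|\Phi(x,s)-x\|\le\kappa F(x)^{1/p}.$$

The proof is in Appendix B.

### 2.1 Geometric notation and constants

Let $m$ be the topological dimension of $\mathcal M$, and let $\mathcal H^m$ denote Hausdorff measure. For $z\in\mathcal M$, let $P_z$ be the Taylor polynomial of degree $k$ of $x\mapsto F(z+x)$. Assumption 3 gives
$$F(z+x)=P_z(x)+o(\|x\|^p)\quad\text{uniformly in }z\in\mathcal M. \tag{1}$$

A *$C$-Lipschitz $m$-graph* is the image of the graph of a $C$-Lipschitz map $\mathbb R^m\to\mathbb R^{d-m}$ under a linear map $L$ with $\|L\|,\|L^{-1}\|\le C$.

## 3 Upper and lower bounds on the smoothness that excludes fractals

### 3.1 Problem setting

**Function classes.** Let $\mathcal F_\alpha$ be the class defined by Assumptions 1–3. Put $j=\lceil p\rceil-1$. The larger class $\mathcal F_\alpha^{\rm H}$ replaces Assumption 3 by the requirement that $D^jF$ exists and is locally Hölder with exponent $p-j\in(0,1]$.

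For $\alpha=2$, the two requirements are $\mathcal C^2$ and a locally Lipschitz gradient. For non-integer $p$, they differ only by $o$ versus $O$.

### 3.2 Smoothness lower bound

A *quasicircle* is the image of a circle under a quasiconformal homeomorphism of the plane. Quasicircles of every Hausdorff dimension in $[1,2)$ exist (Gehring and Väisälä, 1973).

**Theorem 3.1.** *Let $\alpha\in(1,2]$ and $d\ge2$. Every quasicircle $\Gamma\subset\mathbb R^2\subset\mathbb R^d$ is the minimizer set of some $F\in\mathcal F^{\rm H}_\alpha$.*

*Sketch of proof.* The conformal radius is a smooth substitute for the distance to $\Gamma$. Averaging its logarithm along segments of conformal rays removes its critical points. We take the $p$-th power of the result. See Appendix C.1.

**Remark 1.** At $\alpha=1$ the threshold is infinite. The same construction then gives a $\mathcal C^\infty$ function that satisfies the local $1$-PŁ inequality and is minimized on $\Gamma$.

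### 3.3 Smoothness upper bound

**Theorem 3.2.** *Let $F\in\mathcal F_\alpha$.*

*(i) There are $C=C(d,\alpha)$ and $r_0=r_0(F)>0$ such that every subset of $\mathcal M$ of diameter less than $r_0$ is covered by at most $C$ sets, each a $C$-Lipschitz $m$-graph. Consequently,*
$$0<\mathcal H^m(\mathcal M)<\infty,$$
*and covering $\mathcal M$ takes $\Theta(\rho^{-m})$ balls of radius $\rho$ as $\rho\to0$.*

*(ii) At every $z\in\mathcal M$, the sets $(\mathcal M-z)/r$ converge as $r\to0$ to a cone determined by $P_z$. The points near which $\mathcal M$ is a $\mathcal C^1$ submanifold form a dense open subset of $\mathcal M$.*

*Sketch of proof.* By (1) and Lemma 1, the single polynomial $P_z$ describes $\mathcal M$ around $z$ at all small scales. Consider the $(d-m)$-planes through $z$. We find an open family of them, of a definite size, with the following property. At all but boundedly many dyadic scales, either every plane in the family meets the region where $P_z$ is small, or none does.

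If the first alternative persisted over a dyadic range, it would give an $(m+1)$-disc that $\pi$ pushes into $\mathcal M$ with little displacement. This is impossible in topological dimension $m$. So every point has a cone that avoids $\mathcal M$ at all but boundedly many scales, and a coloring argument turns this into a finite cover. See Appendices C.2–C.4.

**Remark 2.** Fix an integer $K\ge2$. By the two theorems, the local $\alpha$-PŁ inequality excludes fractal minimizer sets for all $\mathcal C^K$ objectives if and only if $\alpha\ge K/(K-1)$.

## 4 Singularities of the minimizer set under local PŁ

For $\alpha$ close to $2$, Lemma 1 reduces the problem to the classical case.

**Proposition 4.1.** *If $\alpha>4/3$ and $F\in\mathcal F_\alpha$, then $\mathcal M$ is a $\mathcal C^1$ submanifold, and $F$ satisfies the $2$-PŁ inequality near it.*

For smaller $\alpha$, singular points are allowed but constrained. We use singular homology with $\mathbb Z/2$ coefficients.

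**Theorem 4.2.** *For $F\in\mathcal F_\alpha$ and every $z\in\mathcal M$, the total dimension of $H_*(\mathcal M,\mathcal M\setminus\{z\})$ is finite and odd.*

*Sketch of proof.* Lemma 1 lets us compute the local homology from the part of a small sphere on which a Taylor polynomial is small. The critical points in that part lie on the branches of an algebraic curve, and each branch contributes two of them. See Appendix D.2.

Local homology vanishes at a boundary point of a manifold, so $\mathcal M$ cannot be a segment or a disc. The smoothness assumption is again sharp: the function $(|x_1|-1)_+^p+\sum_{i>1}x_i^2$, on a bounded domain, belongs to $\mathcal F_\alpha^{\rm H}$ and is minimized on a segment.

**Corollary 4.3.** *Let the ambient dimension be arbitrary. Up to homeomorphism, the minimizer sets in $\mathcal F_\alpha$ with $m=1$ are exactly:*

- *the circle, if $4/3<\alpha\le2$;*
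- *the finite connected graphs with all degrees positive and even, if $1<\alpha\le4/3$.*

**Limitations and future work.** The constant $C(d,\alpha)$ comes from quantifier elimination, and we have not estimated it. Our classification covers only $m=1$. We do not know whether $H_m(\mathcal M)\ne0$ always holds. If it does, then a globally $\alpha$-PŁ function of class $\mathcal C^p$ on $\mathbb R^d$ with a compact minimizer set has a unique minimizer.

# Supplementary Materials

**Notations.** For real vectors, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the maximum norm. Cubes are closed and axis-parallel. Closed sets converge when their distance functions converge locally uniformly; this convergence is metrizable.

## A Related work

**Minimizer sets under PŁ.** For $\alpha=2$, the manifold property is due to Feehan (2020) for analytic functions and to Rebjock and Boumal (2023) for $\mathcal C^2$ functions. The latter also give non-manifold $\mathcal C^1$ examples. Proposition 4.1 uses the same implicit-function reduction as their proof. Boumal et al. (2026) describe smooth globally $2$-PŁ functions. For general exponents, Cibotaru and Galaz-García (2025) construct mapping cylinder neighborhoods of the zero set, and Thoma et al. (2026) prove connectedness under a global inequality. These conclusions are topological and do not bound the Hausdorff dimension.

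**Zero sets of smooth functions.** Thom (1967) proved that manifold points are dense in the zero set of a $\mathcal C^\infty$ function that dominates a power of the distance to that set. Under PŁ, Theorem 3.2(ii) gives a $\mathcal C^1$ version at the optimal finite smoothness. Bär (1999) covers zero sets of finite vanishing order by hypersurfaces. That controls $\mathcal H^{d-1}$, whereas Theorem 3.2(i) works in the intrinsic dimension $m$. For analytic sets, the parity law is due to Sullivan (1971).

**Techniques.** Replacing a smooth function by Taylor polynomials and applying uniform semialgebraic bounds is Yomdin's method (Yomdin and Comte, 2004). Counting exceptional scales at each point follows the idea of quantitative stratification (Cheeger and Naber, 2013). Martikainen and Orponen (2018) extract a large piece of a Lipschitz graph from a cone condition with few exceptional scales. Lemma 5 is a finite-cover version of that idea. The averaging in Theorem 3.1 is the usual adapted-metric device from hyperbolic dynamics.

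## B Proofs of Section 2

**Proof of Lemma 1.** Off $\mathcal M$, the function $u=F^{1/p}$ is $\mathcal C^2$ and satisfies $\|\nabla u\|\ge1/\kappa$. The flow $\dot x=-\nabla u/\|\nabla u\|^2$ therefore has speed at most $\kappa$, and it decreases $u$ at unit rate.

Choose $\mathcal U_0$ so that, for each $x\in\mathcal U_0$, the closed ball of radius $\kappa u(x)$ about $x$ lies in $\mathcal U$. The trajectory from $x$ exists until time $u(x)$, when it converges to a point of $\mathcal M$. Let $\Phi(x,s)$ be its position at time $su(x)$, and let $\Phi$ fix $\mathcal M$. The two stated bounds follow.

For $x\notin\mathcal M$ and $s<1$, continuity follows from continuous dependence on initial data. The estimate $\|\Phi(x,s)-\Phi(x,s')\|\le\kappa u(x)|s-s'|$ gives continuity everywhere else. ∎

**Lemma 2 (Flat discs).** *Let $\ell:\mathbb R^d\to\mathbb R^j$ be $L$-Lipschitz, and let $B\subset\mathbb R^j$ be a closed ball of radius $\rho$. Suppose that $\sigma:B\to\mathcal U_0$ is continuous and*
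$$\ell\circ\sigma=\mathrm{id},\qquad L\kappa\,(F\circ\sigma)^{1/p}\le\rho/3 .$$
*Then $\ell\pi\sigma(B)$ contains the concentric ball of radius $2\rho/3$, and $m\ge j$.*

*Proof.* By Brouwer's theorem, a continuous map $g:B\to\mathbb R^j$ within $\delta\le\rho$ of the identity takes every value $b$ within $\rho-\delta$ of the center. Indeed, $y\mapsto y-g(y)+b$ maps $B$ into itself. By Lemma 1, this applies to $\ell\pi\sigma$ with $\delta=\rho/3$.

If $m<j$, every continuous map $\mathcal M\to\mathbb R^j$ can be uniformly approximated by continuous maps that omit a given point (Hurewicz and Wallman, 1941, Chapter VI). Take such an approximation $\ell'$ within $\rho/3$ of $\ell|_{\mathcal M}$ that omits the center of $B$. Then $\ell'\pi\sigma$ contradicts the first paragraph. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 3.1

Identify $\mathbb R^2$ with $\mathbb C$. We treat the two sides of $\Gamma$ separately. Let $\varphi$ map the unit disc conformally onto one side, with $\varphi(0)=\infty$ for the exterior. For $\zeta=x+iy$ with $0<y<1$, put
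$$\psi(\zeta)=\varphi(e^{i\zeta}),\qquad \delta(\zeta)=y|\psi'(\zeta)|.$$
The map $\psi$ is univalent on the disc of radius $y$ about $\zeta$. Koebe's estimates give, for every $j\ge1$,
$$\delta(\zeta)\asymp\operatorname{dist}(\psi(\zeta),\Gamma),\qquad \|D^j\log\delta(\zeta)\|\le C_jy^{-j}. \tag{2}$$

The interior of a quasicircle is a John domain, so there are $C,\beta>0$ such that
$$\delta(x+ity)\le Ct^\beta\,\delta(x+iy)\qquad(0<t\le1) \tag{3}$$
(Pommerenke, 1992, Chapter 5). An inversion about an interior point gives (3) for the exterior as well.

Choose $T>0$ with $Ce^{-\beta T}\le e^{-1}$, and define $\rho$ by
$$\log\rho(\psi(\zeta))=\frac1T\int_0^T\log\delta(x+ie^{-s}y)\,ds .$$
This is well defined by periodicity in $x$. By (2), we have $\rho\asymp\operatorname{dist}(\cdot,\Gamma)$, and the $j$-th derivatives of the right side are $O(y^{-j})$. By (3),
$$y\,\partial_y\log\rho(\psi(\zeta))=\frac1T\log\frac{\delta(x+iy)}{\delta(x+ie^{-T}y)}\ge\frac1T .$$

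Koebe's one-quarter theorem and Cauchy's estimates show that the $j$-th derivative of the local inverse of $\psi$ is $O(y\delta^{-j})$. In the original coordinates, we therefore have
$$\|\nabla\rho\|\ge c>0,\qquad \|D^j\log\rho\|\le C_j\rho^{-j}. \tag{4}$$

Set $F=\rho^p$ on the two collars of $\Gamma$, and $F=0$ on $\Gamma$. Then $\|\nabla F\|\ge cp\,\rho^{p-1}=cp\,F^{1/\alpha}$, which is Assumption 2. Also,
$$\|D^jF\|\le C_j\operatorname{dist}(\cdot,\Gamma)^{p-j}\quad\text{off }\Gamma .$$
Hence $F$ is of class $\mathcal C^j$ for $j=\lceil p\rceil-1$, with all derivatives up to that order vanishing on $\Gamma$.

To see that $D^jF$ is $(p-j)$-Hölder, take nearby points $v,v'$. If $\|v-v'\|\le\operatorname{dist}(v,\Gamma)/2$, integrate the bound on $D^{j+1}F$ along the segment. Otherwise, use the bound on $D^jF$ at both points.

For $d>2$, add $\sum_{i>2}x_i^2$ and restrict to a bounded neighborhood. For Remark 1, take $F=e^{-1/\rho}$ and use (4) in the same way. ∎

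### C.2 A cone with few exceptional scales

A semialgebraic set has *complexity at most $B$* if it is described by the signs of at most $B$ polynomials of degree at most $B$. We use two standard facts (Bochnak et al., 1998).

- By quantifier elimination, the sets defined by a fixed first-order formula have bounded complexity, whatever the values of its real parameters.
- The discontinuity set of a semialgebraic map has empty interior.

**Lemma 3.** *For all $n,B$ there is $c>0$ with the following property. Given a cube $Q\subset\mathbb R^n$ and at most $B$ nonzero polynomials $q_i$ of degree at most $B$, there is a subcube of relative side at least $c$ on which $|q_i|\ge c\max_Q|q_i|$ for all $i$.*

*In particular, a set of complexity at most $B$ either contains or misses a subcube of relative side $c$.*

*Proof.* Normalize so that $Q=[0,1]^n$ and $\max_Q|q_i|=1$. By compactness, the maximum of $|\prod_iq_i|$ on $Q$ is bounded below and the gradient of the product is bounded above, in terms of $n$ and $B$. So the modulus of the product is bounded below on a subcube of definite size. Every factor has modulus at most one, so each obeys the same lower bound. For the last claim, note that all signs are constant on this subcube. ∎

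Theorem 3.2(i) is trivial if $m=0$, when $\mathcal M$ is a point, and its covering claim is trivial if $m=d$. Assume $1\le m<d$. Put $n=d-m$, and write vectors as $(y,w)\in\mathbb R^n\times\mathbb R^m$.

**Lemma 4.** *There are $\theta\in(0,1)$ and $N\in\mathbb N$, depending only on $d$ and $p$, and there is $r_0>0$, with the following property. For each $z\in\mathcal M$, there is a matrix $A_z\in[0,1]^{m\times n}\cap\theta\mathbb Z^{m\times n}$ such that*
$$\bigl\{|y| : z+(y,w)\in\mathcal M,\ \ 0<|y|<r_0,\ \ |w-A_zy|\le\theta|y|\bigr\}$$
*is covered by $N$ intervals of the form $[t,2t]$.*

*Proof.* Let $\varepsilon>0$, to be chosen in Step 2. All constants and complexity bounds below depend only on $d$ and $p$. In particular, they do not depend on $z$ or $\varepsilon$.

By (1), choose $r_0$ so that, for all $z\in\mathcal M$,
$$z+x\in\mathcal U_0\quad\text{and}\quad|F(z+x)-P_z(x)|\le\varepsilon t^p\qquad\text{whenever } |x|\le nt,\ t<r_0. \tag{5}$$
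Fix $z$. For $i\le n$, $\varsigma=\pm1$ and $A\in[0,1]^{m\times n}$, define the compact set
$$Y_{i,\varsigma}(A,t,s)=\{y: y_i=\varsigma t,\ |y|\le t,\ P_z(y,Ay)\le s\}.$$

**Step 1: a dichotomy at most scales.** The conditions $Y_{i,\varsigma}(A,t,s)\ne\emptyset$ have bounded complexity in $(A,t,s)$. Substitute $s=\varepsilon t^p$ into their defining polynomials and collect equal powers of $t$. Each polynomial becomes a sum
$$\sum_e q_e(A)\,t^e, \tag{6}$$
where the $q_e$ have bounded degree and the exponents $e$ range over a finite set that depends only on $d$ and $p$.

Discard the terms that vanish identically, and let $b_e$ be the maximum of $|q_e|$ on the unit cube. Lemma 3 gives constants $c,\theta>0$ and a cube $Q\subset[0,1]^{m\times n}$ of side $4\theta$ on which $|q_e|\ge cb_e$, for all terms of all the sums.

Choose a constant $K$ such that $cK$ exceeds the number of terms in every sum. Call $t$ *exceptional* if two distinct terms of one sum satisfy
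$$K^{-1}\le \frac{b_et^e}{b_{e'}t^{e'}}\le K .$$
The exceptional values form boundedly many intervals, each with a bounded ratio of endpoints.

At any other $t$, one term of each nonempty sum (6) exceeds all the others combined, for every $A\in Q$. Let $J$ be one of the boundedly many intervals left in $(0,r_0)$. Then every sum has constant sign on $Q\times J$. So, for each $(i,\varsigma)$, the set $Y_{i,\varsigma}(A,t,\varepsilon t^p)$ is either empty throughout $Q\times J$ or nonempty throughout $Q\times J$.

**Step 2: the second case is impossible if $J$ contains an interval $[r,2r]$.** Suppose that it occurs for some $(i,\varsigma)$. Freeze the columns $A_j$ with $j\ne i$, and let the $i$-th column $a$ vary within $Q$.

For $t\in[r,2r]$, let $y(a,t)$ be the lexicographically least point of the nonempty set $Y_{i,\varsigma}(A,t,\varepsilon(2r)^p)$. This map is semialgebraic. Its discontinuity set is defined by a fixed formula with parameters, so it has bounded complexity, and it has empty interior. By Lemma 3, the map is continuous on a cube of definite size in the variables $(a,t/r)$.

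The map $(a,t)\mapsto(t,ta)$ is a homeomorphism from this cube onto a set that contains a closed ball $B\subset\mathbb R^{m+1}$ of radius $c'r$. Define
$$\sigma(t,ta)=z+\bigl(y(a,t),Ay(a,t)\bigr),\qquad
\ell\bigl(z+(y,w)\bigr)=\varsigma\Bigl(y_i,\ w-\sum_{j\ne i}A_jy_j\Bigr).$$
Then $\sigma$ is continuous on $B$, we have $\ell\circ\sigma=\mathrm{id}$, and $\ell$ is $L$-Lipschitz with $L=L(d)$. By (5),
$$F\circ\sigma\le2\varepsilon(2r)^p .$$
Now fix $\varepsilon$ so that $2L\kappa(2\varepsilon)^{1/p}\le c'/3$. Lemma 2 gives $m\ge m+1$, a contradiction.

**Step 3: the cone.** By Steps 1 and 2, outside a bounded number $N$ of intervals $[t,2t]$, all the sets $Y_{i,\varsigma}(A,t,\varepsilon t^p)$ with $A\in Q$ and $t<r_0$ are empty. Choose a grid point $A_z$ with $A_z+[-\theta,\theta]^{m\times n}\subset Q$.

Let $(y,w)$ be as in the statement. Put $t=|y|$, and choose $i,\varsigma$ with $y_i=\varsigma t$. Adding $(w-A_zy)/y_i$ to the $i$-th column of $A_z$ gives a matrix $A\in Q$ with $w=Ay$. Since $F(z+(y,w))=0$, inequality (5) gives $y\in Y_{i,\varsigma}(A,t,\varepsilon t^p)$. Hence $t$ lies in one of the $N$ intervals. ∎

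### C.3 Proof of Theorem 3.2(i)

**Lemma 5 (Coloring).** *Let $Z\subset\mathbb R^n\times\mathbb R^m$ and $\theta\in(0,1)$. Suppose that, for each $z\in Z$, the set*
$$\{|y|: z+(y,w)\in Z,\ y\ne0,\ |w|\le\theta|y|\}$$
*is covered by $N$ intervals $[t,2t]$. Then $Z$ splits into at most $C(n,N,\theta)$ classes, within each of which $|y-y'|\le(8/\theta)|w-w'|$.*

*Proof.* Put
$$R_0=\{(y,w):1\le|y|\le2,\ |w|\le\theta/4\},\qquad \eta=\frac{\theta}{4(5N+1)} .$$
For integers $0\le a\le5N+1$, let $R_a$ be the closed $a\eta$-neighborhood of $R_0$ in the maximum norm. Its points satisfy $1/2\le|y|\le4$ and $|w|\le\theta|y|$. Therefore the sets
$$S_a(z)=\{j\in\mathbb Z:(z+2^jR_a)\cap Z\ne\emptyset\}$$
have at most $5N$ elements.

These sets increase with $a$, so some $a=a(z)\le5N$ satisfies $S_a(z)=S_{a+1}(z)$. Write this common set as $S(z)=\{j_1>j_2>\cdots\}$.

Choose an integer $K$ with $2^{1-K}\le\eta$. Color the point $z=(y,w)$ by the number $a(z)$ together with the ordered list
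$$\bigl(j_i\bmod K,\ \ \lfloor2^{-j_i}y\rfloor\bmod3\bigr)_i ,$$
where the floor is taken coordinatewise. The number of colors is bounded as required.

Suppose that $z$ and $z'$ have the same color and that $z'-z\in2^jR_0$. Since $R_0$ is symmetric, $j\in S(z)\cap S(z')$.

For $j'\ge j+K$, we have $|z-z'|\le2^{j+1}\le\eta2^{j'}$. Hence $j'\in S_a(z)$ implies $j'\in S_{a+1}(z')=S_a(z')$, and conversely. So the two sets have the same number $i_0$ of elements that are at least $j+K$.

In either list, the position of $j$ is the first index after $i_0$ whose residue is $j\bmod K$. The lists of residues agree, so these positions agree. It follows that
$$\lfloor2^{-j}y\rfloor\equiv\lfloor2^{-j}y'\rfloor\pmod3 .$$
But some coordinate of $2^{-j}(y-y')$ has modulus in $[1,2]$, so the corresponding floors differ by $1$ or $2$. This is a contradiction.

Now take two points of the same color with $y\ne y'$, and choose $j$ with $2^j\le|y-y'|<2^{j+1}$. By what we just proved, $|w-w'|>\theta2^j/4\ge\theta|y-y'|/8$. ∎

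Take a subset of $\mathcal M$ of diameter less than $r_0$, and split it according to the boundedly many values of $A_z$. On the part where $A_z=A$, apply Lemma 5 in the coordinates $(y,w-Ay)$. Each resulting class is a Lipschitz graph over a subset of $\mathbb R^m$, and the Lipschitz map extends to all of $\mathbb R^m$. This proves the covering claim.

Compactness then gives $\mathcal H^m(\mathcal M)<\infty$ and the upper bound on covering numbers. By Szpilrajn's theorem, a set of topological dimension $m$ has positive $\mathcal H^m$ measure (Hurewicz and Wallman, 1941, Chapter VII). This also gives the lower bound on covering numbers. ∎

### C.4 Proof of Theorem 3.2(ii)

**Tangent cones.** Write $\mathcal M_{z,r}=(\mathcal M-z)/r$. For a polynomial $P$ of degree at most $k$, let $T(P)$ be the set of vectors $v$ such that, for every $\delta>0$,
$$r^{-p}\min_{\|x-v\|\le\delta}|P(rx)|\longrightarrow0\quad\text{as }r\to0. \tag{7}$$
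The minimum is a semialgebraic function of $r$. Near zero, it therefore either vanishes or is asymptotic to a multiple of a power of $r$. Thus (7) holds as soon as it holds along one sequence.

By (1), every cluster point of the sets $\mathcal M_{z,r}$ consequently lies in $T(P_z)$. Conversely, if $v\in T(P_z)$, then (1) and Lemma 1 give $\operatorname{dist}(v,\mathcal M_{z,r})\to0$. Hence $\mathcal M_{z,r}\to T(P_z)$, and the limit is a closed cone.

**A generic point.** The set of $P$ for which $T(P)$ is a subspace, and the map $P\mapsto T(P)$ on that set, are definable in the real exponential field. This structure is o-minimal (Wilkie, 1996). By cell decomposition (van den Dries, 1998), the polynomials split into finitely many locally closed cells. On each cell, either $T(P)$ is never a subspace, or it is a continuously varying subspace.

The map $z\mapsto P_z$ is continuous. Hence every nonempty open subset of $\mathcal M$ contains a nonempty open set $W$ that is mapped into a single cell. It suffices to find a manifold point in $W$.

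Fix a metric for set convergence. For $\eta>0$, consider the closed sets
$$W_{\eta,i}=\{z\in\mathcal M:\ \mathcal M_{z,r}\text{ and }\mathcal M_{z,r'}\text{ are within }\eta\text{ for all }r,r'\le1/i\}.$$
They cover $\mathcal M$ as $i$ ranges over $\mathbb N$. By Baire's theorem, there is $z\in W$ which, for each $\eta=1,\frac12,\frac13,\dots$, is interior to some $W_{\eta,i}$. Since $z'\mapsto\mathcal M_{z',1/i}$ is continuous, it follows that
$$\mathcal M_{z',r}\to T:=T(P_z)\quad\text{jointly as }z'\to z\text{ in }\mathcal M\text{ and }r\to0. \tag{8}$$

**Regularity near that point.** For $v\in T$, choose $z_r\in\mathcal M$ with $(z_r-z)/r\to v$. Then (8) gives $T-v=T$. So the cone $T$ is a subspace.

Let $\Pi$ be the orthogonal projection onto $T$. By (8), all secants of $\mathcal M$ near $z$ make a small angle with $T$. Hence $\Pi$ is bi-Lipschitz on a compact neighborhood $Z$ of $z$ in $\mathcal M$.

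The set $\Pi Z$ contains a neighborhood of $\Pi z$ in $T$. Otherwise, take $y\in T\setminus\Pi Z$ close to $\Pi z$, and let $\Pi z'$ be a nearest point of $\Pi Z$, at distance $r$. Then $z'$ is close to $z$ and $r$ is small. By (8), some point of $Z$ lies within $r/2$ of $z'+y-\Pi z'$. Its projection is closer to $y$, a contradiction.

So near $z$, the set $\mathcal M$ is the graph of a Lipschitz map on an open subset of $T$. By the choice of $W$, its tangent cones there are continuously varying subspaces. The map is therefore differentiable everywhere, with a continuous derivative. ∎

## D Proofs of Section 4

### D.1 Proof of Proposition 4.1

Here $2\le p<4$. Center the coordinates at a point of $\mathcal M$, and write $x=(u,w)$, where $u$ lies in the kernel of the Hessian and $w$ is orthogonal to it.

On a product neighborhood, $F(u,\cdot)$ is uniformly strongly convex. By the implicit function theorem, it has a unique critical point $h(u)$ there, and $h$ is $\mathcal C^1$. So $\mathcal M$ is locally contained in the graph of $h$.

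The Taylor polynomial of $F(u,0)$ has degree at most three and has no terms of degree at most two. Its cubic term also vanishes, because $F\ge0$. Hence
$$F(u,h(u))\le F(u,0)=o(\|u\|^p).$$
Apply Lemma 2 on a small ball, with $\sigma(u)=(u,h(u))$ and $\ell(u,w)=u$. It shows that $\mathcal M$ contains the whole graph near the origin. Strong convexity then gives $F\le C\|\nabla_wF\|^2$ there, and compactness makes $C$ uniform. ∎

### D.2 Proof of Theorem 4.2

Take $z=0$. Let $B_r$ and $S_r$ be the closed ball and the sphere of radius $r$.

**Step 1: pairing the critical points.** Put $P(x)=P_0(x)+\|x\|^{2k}\langle a,x\rangle$, so that still $F=P+o(\|x\|^p)$. For each $r$, Sard's theorem shows that $P|_{S_r}$ is a Morse function for almost every $a$. By Fubini's theorem, we can fix $a$ so that this holds for almost every $r$. The set of such $r$ is semialgebraic, so it contains all small $r>0$.

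The algebraic set $\{x:x\wedge\nabla P(x)=0\}$ thus meets each small sphere in finitely many points, and near $0$ it is a real algebraic curve. Such a curve is a finite union of branches that meet only at $0$. Each branch has an injective analytic parametrization $\gamma$ by an interval around $0$, with $\gamma(0)=0$ (Milnor, 1968, Lemma 3.3). In particular, each branch meets each small sphere twice.

Along a branch, the ratio $|P(\gamma(t))|/\|\gamma(t)\|^p$ either vanishes identically or is asymptotic to $c|t|^e$. So it tends to zero on both halves of the branch or on neither. Call the branch *low* in the first case. Since $P\ge-o(\|x\|^p)$, there is $\varepsilon_0>0$ such that $P\ge\varepsilon_0\|x\|^p$ near $0$ on all the other branches.

Choose $\varepsilon\in(0,\varepsilon_0)$ with $\kappa(2\varepsilon)^{1/p}\le1/2$, and put $\varepsilon'=2^{-p-2}\varepsilon$. For $\lambda\in[\varepsilon',\varepsilon]$, define
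$$L(\lambda,t)=\{x\in S_t:P(x)\le\lambda t^p\},\qquad E(\lambda,r)=\bigcup_{0<t\le r}L(\lambda,t).$$
Fix $r$ so small that the following hold.

- $B_r\subset\mathcal U_0$, and $|F-P|\le\varepsilon'\|x\|^p$ on $B_r$.
- For $t\le r$, the critical values of $P|_{S_t}$ lie below $\varepsilon't^p$ on the low branches and above $\varepsilon t^p$ on the others.

By Morse theory, $L(\varepsilon,t)$ has the homotopy type of a finite complex with an even number of cells. Moreover, the inclusion $L(\varepsilon',t)\subset L(\varepsilon,t)$ is a homotopy equivalence. By Ehresmann's theorem for manifolds with boundary, $E(\lambda,r)$ is a trivial bundle over $(0,r]$.

We draw two conclusions. First, $H_*(B_r,E(\varepsilon,r))$ has finite odd dimension. Second, for every $r'\le r$, the inclusion
$$\bigl(B_{r'},E(\varepsilon',r')\bigr)\subset\bigl(B_r,E(\varepsilon,r)\bigr) \tag{9}$$
induces an isomorphism in homology.

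**Step 2: identifying the local homology.** Consider the inclusion
$$\iota:\bigl(\mathcal M\cap B_r,\ (\mathcal M\cap B_r)\setminus\{0\}\bigr)\to\bigl(B_r,E(\varepsilon,r)\bigr).$$
On $E(\varepsilon,r)$ we have $F\le2\varepsilon\|x\|^p$, so $\Phi$ moves $x$ by at most $\|x\|/2$. Thus $\pi$ maps the pair on the right to $(\mathcal M,\mathcal M\setminus\{0\})$. The composite $\pi\iota$ is the excision map, so $\iota_*$ is injective.

Choose $r'$ with $\Phi(B_{r'}\times[0,1])\subset B_r$. For $x\in E(\varepsilon',r')$, the point $x_s=\Phi(x,s)$ satisfies $\|x_s\|\ge\|x\|/2$. Therefore
$$P(x_s)\le F(x)+\varepsilon'\|x_s\|^p\le(2^{p+1}+1)\varepsilon'\|x_s\|^p\le\varepsilon\|x_s\|^p .$$
So $\Phi$ is a homotopy of maps of pairs from (9) to $\iota\pi$, and $\iota_*$ is surjective. By excision,
$$H_*(\mathcal M,\mathcal M\setminus\{0\})\cong H_*\bigl(B_r,E(\varepsilon,r)\bigr),$$
which has finite odd dimension. ∎

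### D.3 Proof of Corollary 4.3

**Necessity.** By Lemma 1, $\mathcal M$ is a neighborhood retract. A compact connected one-dimensional neighborhood retract in $\mathbb R^d$ is a local dendrite. It therefore contains a finite connected graph $G$, possibly a point, such that the closure of each component of $\mathcal M\setminus G$ is a dendrite that meets $G$ in one point (Borsuk, 1967, Chapter V; Kuratowski, 1968, §51). Here a dendrite is a locally connected continuum with no simple closed curve.

Suppose that such a dendrite $D$ exists. It has at least two non-cut points, so it has one, $z$, outside $G$. The set $D$ is a neighborhood of $z$ in $\mathcal M$. Connected subsets of dendrites are acyclic, so $H_*(D,D\setminus\{z\})=0$. This contradicts Theorem 4.2.

Hence $\mathcal M=G$. At a vertex of degree $q$, the local homology has dimension $q-1$, so $q$ is even. If $\alpha>4/3$, Proposition 4.1 leaves only the circle.

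**Sufficiency.** Near the unit circle in the plane, the function $(\|x\|^2-1)^2$ satisfies the local inequality for every $\alpha$.

Now let $G$ be a finite connected graph with positive even degrees. For $d$ large, realize an Euler tour of $G$ as a smooth immersed closed curve $\mathcal M\subset\mathbb R^d$ that is embedded away from the vertices. Arrange that, near each vertex $v$ of degree $2q$, it coincides with the first $q$ coordinate axes through $v$. In coordinates centered at $v$, put
$$F_v(x)=\sum_{i<j\le q}x_i^2x_j^2+\sum_{i>q}x_i^2 .$$
Away from $v$, the Hessian of $F_v$ along these axes is positive definite in the normal directions.

The quartic part $Q$ of $F_v$ satisfies $Q\le C\|\nabla Q\|^{4/3}$. By homogeneity, it suffices to check this on the unit sphere of $\mathbb R^q$. Near the axes it follows from normal nondegeneracy, and elsewhere it follows from $\langle x,\nabla Q\rangle=4Q>0$. Hence $F_v$ satisfies the $4/3$-PŁ inequality near $v$.

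Use a partition of unity to glue the functions $F_v$ near the vertices to $\operatorname{dist}(\cdot,\mathcal M)^2$ away from them. On a thin neighborhood of $\mathcal M$, the resulting function is $\mathcal C^\infty$ and vanishes exactly on $\mathcal M$. Its Hessian is positive definite in the normal directions at every non-vertex point of $\mathcal M$, so it satisfies the $2$-PŁ inequality near each such point. By compactness, it satisfies the local $\alpha$-PŁ inequality for every $\alpha\le4/3$. ∎
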